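\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\title{A uniform limit theorem and optimal tests\\
for large factor analysis models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study tests of the factor analysis model when the number of factors is
fixed and the number of variables may exceed the sample size.  For a
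statistic that extends Schott's sum of squared correlations, we prove a
normal limit theorem that gives the rejection probability uniformly over all
covariance matrices, inside and outside the model.  Nothing is assumed about
the loadings, the error variances or identifiability.  The singularities of
the model affect only the mean, through an explicit function of the distances
to the models with fewer factors.  The likelihood ratio statistic obeys a
parallel theorem.  When the factors are above the spectral detection
threshold, our test has the exact maximin power, and this power is the same
as if the null covariance matrix were known.  Below the threshold no test has
that power.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $S$ be the sample covariance matrix of $n+1$ independent observations
from a $p$-variate normal distribution with positive definite covariance
matrix $\Sigma$.  When $p$ is comparable to $n$, one can test whether
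$\Sigma$ is diagonal by adding up the squared sample correlations.
\citet{schott} showed that this sum is asymptotically normal.  \citet{dx}
asked which other hypotheses admit a limit theorem of this kind.  Their
candidate was the factor analysis model, with parameter space
\[
F_{p,m}=\{\Delta+\Gamma\Gamma\T:\ \Delta\text{ positive definite and
diagonal},\ \Gamma\in\RR^{p\times m}\}.
\]
For $m\le2$ they proved that membership in $F_{p,m}$ is decided by principal
submatrices of size $2m+2$.  They left the distribution theory open.

What stands in the way of such a theory?  Fitting about $(m+1)p$ parameters
shifts a test statistic by an amount comparable to its standard deviation,
and the shift depends on $\Sigma$.  Factors may be absent, too weak to be
seen, or concentrated on a few variables, and fitted error variances may tend
to zero.  In this paper we compute the shift for every $m$ and every
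$\Sigma$.

Throughout, $m\ge0$ is fixed, $p\to\infty$, and $c=p/n\le\bar c$ for a
constant $\bar c$.  We allow $c\to0$.  We treat a quadratic criterion (Q)
and, if $\bar c<1$, the likelihood criterion (L).  They are specified by
\[
\begin{array}{c|cccc}
 & \varphi(h) & a & \mu_0 & \sigma^2\\ \hline
\text{(Q)} & h^2 & 1+c & c+pc(1+c) & 4c^2\\
\text{(L)} & 2\{h-\log(1+h)\} & 1 & 2p+(2n-2p-1)\log(1-c) & -8\{c+\log(1-c)\}
\end{array}
\]
In both cases put $f(x)=\varphi(x-a)$ and $\mu=\mu_0-2(m+a)c$.  Writing
$\tr g(A)$ for the sum of $g$ over the eigenvalues of $A$, define
\[
T=\inf_{\Omega\in F_{p,m}}\tr f(\Omega^{-1}S),\qquad
d_k(\Sigma)=\inf_{\Omega\in F_{p,k}}\tr\varphi(\Omega^{-1}\Sigma-I).
\]
Thus $d_k$ is a scale invariant squared distance to the $k$-factor model.  In
case (Q), the choice $\Omega=\diag(S)$ gives $pc^2$ plus twice Schott's sum.
In case (L), $nT/2$ is the usual likelihood ratio statistic.

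The letter $D$ always denotes a positive definite diagonal matrix.  Let
$\ell_1\ge\dots\ge\ell_p$ be the eigenvalues of $DS$, and let
$1+h_1\ge\dots\ge1+h_p$ be those of $D\Sigma$.  Minimizing over $\Gamma$ with
$\Delta=D^{-1}$ fixed gives the classical form \citep[compare][]{swain}
\begin{equation}
\label{eq:profile}
T=\inf_D\cS(D),\qquad
\cS(D)=\sum_{j\le m}f(\ell_j\wedge a)+\sum_{j>m}f(\ell_j).
\end{equation}
We add a correction for factors of moderate strength.  Let
$\psi(h)=(1+h)(1+c/h)$, let $\hat h_j\ge\sqrt c$ solve
$\psi(\hat h_j)=\ell_j\vee(1+\sqrt c)^2$, and set
\[
T^*=\inf_D\cS^*(D),\qquad \cS^*(D)=\cS(D)+\sum_{j\le m}\varphi(c/\hat h_j).
\]
Let $\Phi$ be the standard normal distribution function, and let
$\Phi(z_\alpha)=1-\alpha$.

\begin{theorem}
\label{thm:main}
Define
\begin{equation}
\label{eq:delta}
\delta^*(\Sigma)=\min_{0\le k\le m}
\bigl\{d_k(\Sigma)-(m-k)\varphi(\sqrt c)\bigr\}.
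\end{equation}
In both cases (Q) and (L), and for every $x\in\RR$,
\[
\sup_\Sigma\left|\PP_\Sigma(T^*>\mu+x\sigma)
-\Phi\left(\frac{\delta^*(\Sigma)}{\sigma}-x\right)\right|\longrightarrow0,
\]
where $\Sigma$ ranges over all positive definite $p\times p$ matrices.  The
same holds for $T$ with $\delta^*$ replaced by
\[
\delta(\Sigma)=\inf_D\Bigl\{\sum_{j>m}\varphi(h_j)-\sum_{j\le m}b(h_j)\Bigr\},
\qquad
b(h)=\begin{cases}\varphi(c/h),&h\ge\sqrt c,\\
2\varphi(\sqrt c)-\varphi(h),&h<\sqrt c.\end{cases}
\]
\end{theorem}

We will see that $\delta\le\delta^*\le d_m$.  Hence rejecting when $T^*$ or
$T$ exceeds $\mu+z_\alpha\sigma$ gives asymptotic level $\alpha$ uniformly on
all of $F_{p,m}$.  Moreover, $(T^*-\mu)/\sigma$ is asymptotically standard
normal on the part of $F_{p,m}$ where $d_k\ge(m-k)\varphi(\sqrt c)$ for all
$k<m$.  The number $\sqrt c$ is the strength at which a factor separates from
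the bulk of the sample eigenvalues \citep{bbp,baiksil}.

Our second result shows that this threshold belongs to the testing problem
itself.  In case (Q), for $\tau>0$ and $\theta\ge0$, consider the
alternatives
\[
\mathcal A(\tau,\theta)=\bigl\{\Sigma:\ d_k(\Sigma)\ge
\{2\tau+(m-k)\theta^2\}\,c\ \text{ for }0\le k\le m\bigr\}.
\]
For $\theta=0$ these are all matrices with $d_m\ge2\tau c$.  In general,
$\theta\sqrt c$ plays the role of a lower bound on the strength of the $m$
leading factors.

\begin{theorem}
\label{thm:opt}
Consider case (Q), let $0<\alpha<1$, and let $c$ have a positive limit.
\begin{itemize}
\item[(i)] The test that rejects when $T^*>\mu+z_\alpha\sigma$ has power at
least $\Phi\{\tau-\frac m2(1-\theta^2)_+-z_\alpha\}-o(1)$, uniformly on
$\mathcal A(\tau,\theta)$.
\item[(ii)] Any tests $\phi=\phi(S)$ with
$\limsup_p\sup_{\Sigma\in F_{p,m}}\EE_\Sigma\phi\le\alpha$ satisfy
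\[
\limsup_{p\to\infty}\inf_{\Sigma\in\mathcal A(\tau,\theta)}\EE_\Sigma\phi
\le\Phi(\tau-z_\alpha).
\]
\item[(iii)] If $m\ge1$ and $\theta<1$, then the inequality in (ii) is strict.
\end{itemize}
\end{theorem}

The proof of (ii) uses the level at only one point of $F_{p,m}$.  So for
$\theta\ge1$ our test is asymptotically maximin, and no power is lost by not
knowing the loadings and error variances.  For $m\ge1$ and $\theta<1$ a loss
cannot be avoided.

The closest earlier limit theorems simplify the nuisance parameters.
\citet{hwx} study the likelihood ratio test in growing dimension for $m=0$
and for a completely specified null matrix.  They leave open the case of
estimated parameters, as well as the power.  \citet{ply} treat the null
distribution when $\Delta$ is a multiple of the identity and the factors have
fixed strengths above the threshold.  Correcting a bias by inverting $\psi$
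is an idea that we take from that setting.  For the simple hypothesis
$\Sigma=I$, \citet{caima} find the optimal separation rate and a test with
power $\Phi(\tau-z_\alpha)$.  Singular points of the factor analysis model
are studied for fixed $p$ by \citet{drton}.  \citet{sdl} give bootstrap tests
of many polynomial constraints that remain valid at such points.

Section~\ref{sec:approach} sets up the proof and restricts the matrices $D$
that need to be considered.  Theorem~\ref{thm:main} is proved in
Section~\ref{sec:limit} and Theorem~\ref{thm:opt} in Section~\ref{sec:opt}.
Section~\ref{sec:conclusion} contains final remarks and an example.

\section{Approach to the problem and localization}
\label{sec:approach}

We write $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ for eigenvalues, and $\|A\|$,
$\|A\|_F$, $\|A\|_1$ for the operator, Frobenius and nuclear norms.  For
symmetric $A$, the matrix $A\wedge x$ arises by lowering to $x$ all
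eigenvalues that exceed $x$.  The letter $C$ denotes constants, which in this
section depend only on $m$ and $\bar c$.  Note that $\sigma$ is of exact order
$c$, that $\varphi(h)\le h^2$ for $h\ge0$, and that
$\varphi(h)\ge h^2/(1+M)$ for $-1<h\le M$ and $M\ge0$.

Two consequences of the Courant--Fischer theorem are used repeatedly.  First,
for positive semi-definite $W$ the eigenvalue $\lambda_j(AW)$ is monotone in
the symmetric matrix $A$.  Second, if $g$ has total variation $v$ on an
interval containing the spectra of symmetric matrices $A$ and $A'$, then
\begin{equation}
\label{eq:rank}
|\tr g(A)-\tr g(A')|\le v\,\rk(A-A').
\end{equation}

The inverses of the matrices $D^{-1}+\Gamma\Gamma\T$ are the positive
definite matrices $D-BB\T$ with $B\in\RR^{p\times m}$.  Subtracting $BB\T$
moves $\ell_j$ into $[\ell_{j+m},\ell_j]$, where $\ell_j=0$ for $j>p$.  A
suitable $B$ replaces $\ell_j$ by $\ell_j\wedge a$ for $j\le m$ and fixes the
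other eigenvalues.  Splitting $f(x)=f(x\vee a)+f(x\wedge a)$ into monotone
parts now proves \eqref{eq:profile}.  In the same way,
\begin{equation}
\label{eq:dk}
d_k(\Sigma)=\inf_D\Bigl\{\sum_{j\le k}\varphi(h_j\wedge0)
+\sum_{j>k}\varphi(h_j)\Bigr\}.
\end{equation}
The population counterparts of $\cS^*$ and $\cS$ are
\begin{align*}
\cP^*(D)&=\sum_{j\le m}\{\varphi(h_j\wedge\sqrt c)-\varphi(\sqrt c)\}
+\sum_{j>m}\varphi(h_j),\\
\cP(D)&=\cP^*(D)-\sum_{j\le m}\varphi\bigl(c/(h_j\vee\sqrt c)\bigr).
\end{align*}
By definition $\delta=\inf\cP$.  The term in braces is the smaller of
$\varphi(h_j\wedge0)$ and $\varphi(h_j)-\varphi(\sqrt c)$, and it is the
former exactly when $h_j\ge\sqrt c$.  Hence \eqref{eq:dk} gives
$\delta^*=\inf\cP^*\ge\delta$.

Write $S=\Sigma^{1/2}W\Sigma^{1/2}$ with $W=ZZ\T/n$, where $Z$ is a
$p\times n$ standard Gaussian matrix.  Our aim is the expansion
\begin{equation}
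\label{eq:aim}
T=\tr f(W)-2(m+a)c+\delta(\Sigma)+o_P(c)
\end{equation}
for $\delta(\Sigma)=O(c)$, and its analogue for $T^*$.  The behavior of the
first term is known.

\begin{lemma}
\label{lem:clt}
The ratio $\{\tr f(W)-\mu_0\}/\sigma$ converges in distribution to $N(0,1)$.
\end{lemma}

\begin{proof}
In case (Q), let $\tr W=p(1+\eps)$ and $u=p\tr W^2/(\tr W)^2-1$.  Then
\[
\tr f(W)=c(nu-p)(1+\eps)^2+p(1+c)(c+\eps^2),
\]
and $p\eps^2=O_P(1/n)=o_P(c)$.  Moreover, $nu-p\to N(1,4)$, by \citet{lw} if
$c$ has a positive limit and by \citet{bd} if $c\to0$.

In case (L), the result for positive limits is due to \citet{bjyz}.  In
general, Bartlett's decomposition writes $\tr f(W)$ as a sum of independent
terms,
\[
\frac2n\chi^2_{p(p-1)/2}+\sum_{i=0}^{p-1}\varphi(\chi^2_{n-i}/n-1).
\]
The formula $\EE\log\chi^2_k=\log k-1/k+O(k^{-2})$ and the trapezoidal rule
give the mean $\mu_0+O(p/n^2)$.  Linearizing the $i$th summand at $-i/n$
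leaves remainders of total variance $O(p/n^2)=o(c^2)$.  The linear part is a
combination of independent chi-square variables whose degrees of freedom tend
to infinity uniformly.  It is therefore asymptotically normal, with variance
asymptotic to $4c^2+8\int_0^c t^2(1-t)^{-1}\,dt=\sigma^2$.
\end{proof}

We record some further standard facts.  By passing to subsequences we may
assume that $\sqrt c\to\gamma\ge0$.  Let $X=(W-I)/\sqrt c$.  The singular
values of $Z$ lie in $[\sqrt n-\sqrt p-t,\sqrt n+\sqrt p+t]$ with probability
at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{ds}.  In particular, all
moments of $\|X\|$ are bounded.  The empirical spectral distribution of $X$
converges in probability to a law $\nu$ with mean $0$ and variance $1$, for
which
\begin{equation}
\label{eq:semi}
(1+\gamma x)\,\nu(dx)\ \text{ is the semicircle law on }[\gamma-2,\gamma+2].
\end{equation}
This is the Marchenko--Pastur theorem if $\gamma>0$ and the theorem of
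\citet{baiyin} if $\gamma=0$.

From now on we replace $Z$ by its Euclidean projection onto the convex set
$\{\|Z\|\le(2+\sqrt{\bar c})\sqrt n\}$.  This changes $W$ with probability at
most $2e^{-n/2}$ and preserves orthogonal invariance.  It also makes $W$ a
$C/\sqrt n$-Lipschitz function of the Gaussian matrix.  Thus, if $g$ is
$\Lambda$-Lipschitz in Frobenius norm on the set
$\{0\preceq W\preceq(2+\sqrt{\bar c})^2I\}$, then Gaussian concentration gives
\begin{equation}
\label{eq:conc}
\PP\bigl(|g(W)-\EE g(W)|>t\Lambda/\sqrt n\bigr)\le2e^{-t^2/C}.
\end{equation}

Let $N=W(W-aI)$ in case (Q) and $N=W-I$ in case (L).  For symmetric
$G\succ-I$,
\begin{equation}
\label{eq:Y}
Y(G):=\tr f((I+G)W)-\tr f(W)=2\tr(GN)+
\begin{cases}\tr(GWGW)&\text{in case (Q)},\\
\tr\varphi(G)&\text{in case (L)}.\end{cases}
\end{equation}
The second moments of the Wishart distribution show that $\EE N=O(1/n)I$ and,
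for any non-random symmetric $G$, that
\begin{equation}
\label{eq:mom}
\begin{split}
\EE\tr(GWGW)&=\{1+O(1/n)\}\|G\|_F^2+(\tr G)^2/n,\\
\EE\{\tr(GN)\}^2&\le C\|G\|_F^2/n.
\end{split}
\end{equation}
The last inequality also uses \eqref{eq:conc}.

To control $Y$ on the whole model we need a covering bound that depends
neither on the coefficients of a parametrization nor on the ambient
dimension.  Its proof is a version of the rank argument in \citet{alon}.

\begin{lemma}
\label{lem:cover}
Let $\pi$ be a polynomial map of degree at most $s$, where $s\ge1$, from
$\RR^q$ to a Euclidean space.  For $\rho>0$ and $0<\eps\le1$, the points of
$\pi(\RR^q)$ of norm at most $\rho$ can be covered by $(30s/\eps^2)^{2q}$
balls of radius $\eps\rho$.
\end{lemma}

\begin{proof}
Take $\rho=1$, and let $y_1,\dots,y_r$ be $\eps$-separated points of the set.
Put $t=\lceil4\eps^{-2}\log r\rceil$.  The matrix with entries
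$(1-|y_i-y_j|^2/4)^t$ has unit diagonal and off-diagonal entries in $[0,1/r]$,
so it is invertible.  Hence the $r$ polynomials
$x\mapsto(1-|\pi(x)-y_j|^2/4)^t$ are linearly independent, and
\[
r\le\binom{2st+q}{q}\le\{e(1+2st/q)\}^q.
\]
With $w=q^{-1}\log r\le e^{w/2}$ we obtain
$e^w\le e(1+2s+8sw/\eps^2)\le30se^{w/2}/\eps^2$, as required.
\end{proof}

For a matrix $A$ with positive eigenvalues, define
\[
R(A)=c^{-1}\sum_j\varphi\bigl((\lambda_j(A)-1)\wedge\sqrt c\bigr).
\]
If $R(A)$ is bounded, then boundedly many eigenvalues exceed $1+\sqrt c$, and
the others satisfy $\sum(\lambda_j-1)^2=O(c)$.  In case (L) the eigenvalues
are then also bounded away from zero.  The next lemma shows that only
matrices $D$ with bounded $R(D\Sigma)$ matter.

\begin{lemma}
\label{lem:local}
With probability tending to one, uniformly in $\Sigma$, every $D$ satisfies
\[
\cS(D)\ge\tr f(W)+\tfrac14\,c\,R(D\Sigma)-Cc.
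\]
\end{lemma}

\begin{proof}
Fix $M\ge2(1+\bar c)$, with $1/M<(1-\sqrt{\bar c})^2$ in case (L).  Consider
the matrices
\[
H=\Sigma^{1/2}(D-BB\T)\Sigma^{1/2}-I\succ-I .
\]
They are values of a quadratic map in $(m+1)p$ variables.  Let $\cG_\rho$
consist of $0$ and all matrices $G=H\wedge M$ with $\|G\|_F\le\rho$.

\emph{(a) Covering $\cG_\rho$.}  Let $0<\eps\le1$.  We have
$(M-h)_+=M-h\cdot M/(h\vee M)$, and $M/(h\vee M)$ is a Lipschitz function.
Its Bernstein polynomials yield a polynomial $\pi_1$ of degree at most
$C/\eps^2$ with
\[
|\pi_1(h)-(M-h)_+|\le\eps|h|\qquad\text{for }|h|\le2M.
\]
If $H\wedge M\in\cG_\rho$, then at most $k=\min(p,\lfloor\rho^2\rfloor)$
eigenvalues of $H$ exceed $2M$.  Let $t_1,\dots,t_k$ be their reciprocals,
padded with zeros.  Let $u$ be the least positive integer with
$4^u\ge2k/\eps$, and put $\pi_2(h)=\prod_{i\le k}\{1-(t_ih)^{2u}\}$.  Then
$\pi_2$ vanishes at the eigenvalues above $2M$ and takes values in $[0,1]$
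for $|h|\le2M$.  For $|h|\le M$ we have $1-\pi_2(h)\le k4^{-u}|h|/M$.
Consequently, at every eigenvalue $h$ of $H$,
\[
|M-\pi_1(h)\pi_2(h)-h\wedge M|\le4\eps\,|h\wedge M|.
\]
So $H\wedge M$ is within $4\eps\rho$ of $MI-\pi_1(H)\pi_2(H)$ in Frobenius
norm.  Regarding the $t_i$ as additional variables, the latter matrix is a
value of a polynomial map in at most $(m+2)p$ variables, of degree at most
$C(\eps^{-2}+ku)$.  By Lemma~\ref{lem:cover}, $\cG_\rho$ is covered by
$\{(2+\rho)/\eps\}^{Cp}$ balls of radius $9\eps\rho$.

\emph{(b) Chaining.}  For $G,G'\in\cG_\rho$, the difference $Y(G)-Y(G')$ is a
$C\|G-G'\|_F$-Lipschitz function of $W$, because $\|G\|,\|G'\|\le M$.  By
\eqref{eq:conc}, the process $Y-\EE Y$ has sub-Gaussian increments for the
metric $C\|G-G'\|_F/\sqrt n$.  Dudley's inequality bounds the supremum of
such a process, with probability at least $1-2e^{-t^2}$, by a constant times
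the sum of the entropy integral and $t$ times the diameter
\citep[Theorem 8.1.6]{vershynin}.  Take $\rho=2^i\sqrt c$ and $t^2=(1+i)p$.
By (a), with probability tending to one,
\[
\sup_{G\in\cG_{2^i\sqrt c}}|Y(G)-\EE Y(G)|\le C\,2^i\sqrt{1+i}\;c
\qquad\text{for all }i=0,1,\dots
\]
By \eqref{eq:mom}, $\EE Y(G)\ge\tr\varphi(G)-o(1)(\|G\|_F^2+c)$.  Since
$\tr\varphi(G)\ge\|G\|_F^2/(1+M)$ and $2^i\sqrt{1+i}=o(4^i)$, all matrices
$G=H\wedge M$ satisfy
\[
Y(G)\ge\tfrac12\tr\varphi(G)-Cc.
\]

\emph{(c) Passing from $G$ to $H$.}  In case (L),
\[
Y(H)-Y(G)\ge2\{\lambda_p(W)-(1+M)^{-1}\}\tr(H-G),
\]
and the factor in braces is positive with probability tending to one.  In
case (Q), the function $f(x\vee a)$ is increasing, and $f(x\wedge a)$ has
total variation $a^2$ on $[0,\infty)$.  By monotonicity and \eqref{eq:rank},
\[
Y(H)-Y(G)\ge-a^2\rk(H-G)\ge-a^2\|G\|_F^2/M^2\ge-\tfrac14\tr\varphi(G).
\]
In both cases $Y(H)\ge\frac14\tr\varphi(G)-Cc$.  Finally,
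$\Sigma^{1/2}D\Sigma^{1/2}$ exceeds $I+H$ by a positive semi-definite matrix
of rank at most $m$.  The function $\varphi(h\wedge\sqrt c)$ is the sum of a
decreasing function and an increasing one with values in $[0,c]$.  Hence
$cR(D\Sigma)\le\tr\varphi(G)+mc$.  Minimizing over $B$ completes the proof.
\end{proof}

\section{The limit theorem}
\label{sec:limit}

We now expand $\cS(D)$ along arbitrary sequences $D$ with $R(D\Sigma)=O(1)$.
These sequences may depend on the data.  Until the proof of
Theorem~\ref{thm:main} we assume that $R(\Sigma)=O(1)$.  The first lemma says
that only boundedly many entries of $D$ are far from one.

\begin{lemma}
\label{lem:count}
We have $\sum_j\min\{c,\log^2\lambda_j(\Sigma)\}=O(c)$.  If
$R(D\Sigma)=O(1)$, then also $\sum_i\min\{c,\log^2D_{ii}\}=O(c)$.
\end{lemma}

\begin{proof}
Let $n_A(x)$ count the eigenvalues of $A$ with $|\log\lambda|>x$.  Then
\[
\int_0^{\sqrt c}2x\,n_A(x)\,dx=\sum_j\min\{c,\log^2\lambda_j(A)\}\le CcR(A),
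\]
by termwise comparison.  The Courant--Fischer theorem, applied to the three
quadratic forms $I$, $\Sigma$ and $D^{-1}$, gives
$n_D(2x)\le n_\Sigma(x)+n_{D\Sigma}(x)$.
\end{proof}

Put $E=(\Sigma-I)\wedge\sqrt c$ and $\tilde\Sigma=I+E$, so that
$\|E\|_F=O(\sqrt c)$.  Let $\Xi=\diag(N)$ be the diagonal part of $N$.  For
$J\subseteq\{1,\dots,p\}$, let $P_J$ be the orthogonal projection onto the
span of the coordinate vectors $e_i$, $i\in J$, and the eigenvectors of
$\Sigma$ with $|\log\lambda|>p^{-1/4}\sqrt c$.  By Lemma~\ref{lem:count} its
rank is at most $|J|+O(\sqrt p)$.  For symmetric $A$ and $\eta>0$, let
$A_\eta$ be obtained by setting to zero the eigenvalues of modulus greater
than $\eta\sqrt c$.  Finally, define the symmetric bilinear form
\[
\cE(A,B)=\tr(AWBW)-\tr(AB)-\tr A\,\tr B/n,
\]
which satisfies $|\cE(A,B)|\le C\|A\|_F\|B\|_F$.  The next lemma collects all
remaining probabilistic input.  It does not involve $D$.

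\begin{lemma}
\label{lem:good}
The following limits hold in probability, and the following bounds hold with
probability tending to one.
\begin{itemize}
\item[(i)] $\|X\|\le C$, and $\lambda_j(X)\to\gamma+2$ for each fixed $j$.  In
case (L), $\lambda_p(W)\ge1/C$.
\item[(ii)] For each continuous $g$,
$\max_{|J|\le p^{2/3}}\|P_J\,g(X)P_J-(\int g\,d\nu)P_J\|\to0$.
\item[(iii)] $\|\Xi\|_F^2=2ac+o(c)$ and
$\|\diag(\tilde\Sigma^{1/2}N\tilde\Sigma^{1/2})-\Xi\|_F=o(\sqrt c)$.
Moreover, $\tr(EN)=o(c)$, $\tr(E\Xi)=o(c)$ and $\tr\Xi=o(\sqrt p)$.
\item[(iv)] For fixed $K\ge1$ and $0<\eta<1$, all diagonal $U$ with
$\|U\|_F\le K\sqrt c$ and $\|U\|\le\eta\sqrt c$ satisfy
$|\cE(E_\eta+U,E_\eta+U)|\le C_K\sqrt\eta\,c$, where $C_K$ does not depend on
$\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the facts recorded in Section~\ref{sec:approach}.

For (ii), condition on the spectrum of $X$, with $\|X\|\le C$.  By orthogonal
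invariance and concentration on the sphere, a fixed unit vector $v$ satisfies
$|v\T g(X)v-p^{-1}\tr g(X)|\le\eps$ except with probability
$2e^{-\eps^2p/C_g}$.  The unit spheres in the ranges of all the $P_J$ have
$1/4$-nets with $\exp\{O(p^{2/3}\log p)\}$ points in total.  A union bound
gives (ii).

For (iii), orthogonal invariance, \eqref{eq:semi} and \eqref{eq:mom} give
\[
\EE\|\Xi\|_F^2=\frac{\EE\{(\tr N)^2+2\tr N^2\}}{p+2}=2ac+o(c).
\]
In case (Q) we used that $N/\sqrt c=(I+\sqrt cX)(X-\sqrt cI)$ and
$\int(1+\gamma x)^2(x-\gamma)^2\,\nu(dx)=1+\gamma^2$.  By \eqref{eq:conc},
$\|\Xi\|_F$ has variance $O(1/n)=o(c)$, which proves the first claim.  The
vectors $y_i=\tilde\Sigma^{1/2}e_i$ satisfy
$\sum_i\|y_iy_i\T-e_ie_i\T\|_F^2=O(c)$.  The other claims now follow from the
inequality in \eqref{eq:mom}, applied to $y_iy_i\T-e_ie_i\T$, $E$, $\diag(E)$
and $I$.

For (iv), the set of matrices $U$ contains an $\eta\sqrt c$-net in Frobenius
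norm with at most $(3K/\eta)^p$ points.  For $G=E_\eta+U$, the variable
$\cE(G,G)$ has mean $O(c/n)$.  Its Lipschitz constant in $W$ is at most
$C\|G\|\|G\|_F\le C_K\eta c$.  By \eqref{eq:conc}, its modulus is at most
$C_K\eta c\sqrt{\log(3K/\eta)}$ on the whole net, with probability tending to
one.  Passing from the net to the full set costs $C_K\eta c$.
\end{proof}

Only countably many statements are involved: it suffices to take monomials
$g$ and rational $K$ and $\eta$.  So along a subsequence the conclusions of
Lemmas~\ref{lem:local} and~\ref{lem:good} hold almost surely, the bounds being
valid for all large $p$.  \emph{We fix such a realization.}  The next four
lemmas are deterministic.

In them, $D$ is any sequence with $R(D\Sigma)=O(1)$, and $\kappa\ge1$ is
fixed.  We set
\[
H=\Sigma^{1/2}D\Sigma^{1/2}-I,\qquad G=H\wedge\kappa\sqrt c .
\]
Then $H$ has the eigenvalues $h_j$, and $(I+H)W$ has the eigenvalues $\ell_j$.
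Let $P=P_J$ for $J=\{i:|\log D_{ii}|>p^{-1/4}\sqrt c\}$, a set of size
$O(\sqrt p)$.  Lemma~\ref{lem:good}(ii) and \eqref{eq:semi} give
\begin{equation}
\label{eq:iso}
\|PWP-P\|=o(\sqrt c),\qquad\|PNP\|=o(\sqrt c),\qquad\|\Xi\|=o(\sqrt c),
\end{equation}
where the last claim uses one-element index sets.  Call a sequence of
symmetric matrices $A$ \emph{tame} if $\|A\|_F=O(\sqrt c)$ and
$\|(I-P)A\|=o(\sqrt c)$.  Tame sequences form a vector space and satisfy
$\|A-PAP\|=o(\sqrt c)$.

Let $U$ be diagonal, with $U_{ii}=D_{ii}-1$ if $|\log D_{ii}|\le\sqrt c$ and
$U_{ii}=0$ otherwise.  Put
$\tilde G=\tilde\Sigma^{1/2}(I+U)\tilde\Sigma^{1/2}-I$.

\begin{lemma}
\label{lem:tame}
The matrices $E$, $U$, $\tilde G$ and $G$ are tame.  Moreover, $G-\tilde G$
has bounded rank, and $\|\tilde G-E-U\|_1=O(c)$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count} and the definition of $P$, the matrices $E$, $U$ and
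$F=\tilde\Sigma^{1/2}-I$ are tame.  Therefore $\tilde G-E-U=FU+UF+FUF$ is tame
and has nuclear norm $O(c)$.  The rank claim holds because $H-G$,
$\Sigma^{1/2}-\tilde\Sigma^{1/2}$ and $D-I-U$ have bounded rank.

It remains to treat $G$.  We have $\|G\|_F=O(\sqrt c)$, so for fixed $\eta>0$
only boundedly many eigenvalues $h$ of $H$ satisfy $|h|\ge\eta\sqrt c$.  Let
$Q=I-P$.  It suffices to show that $|Qv|\to0$ for their unit eigenvectors $v$.

Separating the eigenvalues with $|\log\lambda|>p^{-1/4}\sqrt c$ from the rest,
factor $D^{1/2}=D_1D_0$ and $\Sigma^{1/2}=B_0B_1$ into symmetric matrices with
\[
QD_0=QB_0=Q,\qquad\|D_1-I\|+\|B_1-I\|=o(\sqrt c).
\]
Put $s=\sqrt{1+h}$.  The unit vector $w=D^{1/2}\Sigma^{1/2}v/s$ satisfies
\[
D_0B_0B_1v=sD_1^{-1}w,\qquad B_0D_0D_1w=sB_1^{-1}v.
\]
Applying $Q$ shows that $|Qv-sQw|$ and $|Qw-sQv|$ are $(1+s)\,o(\sqrt c)$.
Hence $|h|\,|Qv|\le(1+s)^2o(\sqrt c)$.  Since $(1+s)^2/|h|\le2+4/|h|$, we
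conclude that $|Qv|\to0$.
\end{proof}

Next we show that, in the bulk of the spectrum, the sampling noise acts like a
small change of scale.  Let $D'=De^{\Xi}$, and define $h_j'$ and $G'$ from
$D'$ in the same way as $h_j$ and $G$ from $D$.

\begin{lemma}
\label{lem:bulk}
We have $R(De^{\pm\Xi}\Sigma)=O(1)$ and
\[
Y(G)=-2ac+\tr\varphi(G')+(a-1)(\tr G')^2/p+o(c).
\]
\end{lemma}

\begin{proof}
\emph{(a) The linear term in \eqref{eq:Y}.}  The matrix $B=G-\tilde G$ is tame
of bounded rank, and $\|N\|=O(\sqrt c)$.  So
$\tr(BN)=\tr(BPNP)+o(c)=o(c)$.  By Lemma~\ref{lem:good}(iii),
\[
\tr(GN)=\tr(EN)+\tr(U\tilde\Sigma^{1/2}N\tilde\Sigma^{1/2})+o(c)
=\tr(U\Xi)+o(c).
\]

\emph{(b) The quadratic term.}  Suppose that $A$ and $B$ are tame and
$\|B\|_1=O(\sqrt c)$.  Then $\|B-PBP\|_F^2\le2\|B\|_1\|B-PBP\|=o(c)$.  In
$\tr(AWBW)$ we may thus replace first $A$ by $PAP$, then $B$ by $PBP$, and
then $PWP$ by $P$, with total error $o(c)$.  The result is $\tr(AB)+o(c)$.
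Since $\tr A\tr B/n=O(c\sqrt p/n)$, we obtain $\cE(A,B)=o(c)$.  By
Lemma~\ref{lem:tame} this applies to $B=G-E_\eta-U_\eta$, for each fixed
$\eta$.  Lemma~\ref{lem:good}(iv) and $\eta\to0$ now give $\cE(G,G)=o(c)$.  In
both cases (Q) and (L) we have shown that
\begin{equation}
\label{eq:YG}
Y(G)=2\tr(U\Xi)+\tr\varphi(G)+(a-1)(\tr G)^2/p+o(c).
\end{equation}

\emph{(c) The change of scale.}  Let
$\tilde G'=\tilde\Sigma^{1/2}(I+U)e^\Xi\tilde\Sigma^{1/2}-I$.  Expanding the
product shows that $\tilde G'-\tilde G-\Xi$ has Frobenius norm $o(\sqrt c)$
and trace $O(c)$.  By Lemmas~\ref{lem:good}(iii) and~\ref{lem:tame},
\begin{equation}
\label{eq:shift}
\|\tilde G'\|_F^2-\|\tilde G\|_F^2=2\tr(\tilde G\Xi)+\|\Xi\|_F^2+o(c)
=2\tr(U\Xi)+2ac+o(c).
\end{equation}
Monotonicity and \eqref{eq:iso} give $(1+h_j')/(1+h_j)=1+o(\sqrt c)$,
uniformly in $j$.  So the ordered eigenvalues of $G'$ and $G$ differ uniformly
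by $o(\sqrt c)$, and the same is true of $\tilde G'$ and $\tilde G$.  As in
Lemma~\ref{lem:tame}, $G'-\tilde G'$ has bounded rank.  It follows that
$\|G'\|_F=O(\sqrt c)$ and $R(D'\Sigma)=O(1)$.  The same argument applies to
$De^{-\Xi}$.

To transfer \eqref{eq:shift} to $G$ and $G'$, write
$x^2=(x^2\wedge\eta^2c)+(x^2-\eta^2c)_+$.  By \eqref{eq:rank}, the trace of
the first function changes by $O(\eta^2c)$ from $\tilde G$ to $G$ and from
$\tilde G'$ to $G'$.  The second function is non-zero at boundedly many
eigenvalues, so its trace changes by $o(c)$ from $G$ to $G'$ and from
$\tilde G$ to $\tilde G'$.  Letting $\eta\to0$, we see that
$\|G'\|_F^2-\|G\|_F^2$ also equals the right side of \eqref{eq:shift}.  The
derivative of $\varphi(x)-x^2$ is $O(x^2)$ on the relevant range.  Hence
\[
\tr\varphi(G')-\tr\varphi(G)=2\tr(U\Xi)+2ac+o(c).
\]
Finally, $\tr G'-\tr G=\tr\Xi+O(1)=o(\sqrt p)$, while $\tr G=O(\sqrt p)$ and
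$0\le a-1\le c$.  Substituting in \eqref{eq:YG} proves the lemma.
\end{proof}

We turn to the largest eigenvalues.  For non-random perturbations of fixed
rank, part (i) below is the formula of \citet{baiksil}.  We follow the
resolvent approach of \citet{bgn}, and tameness allows $G$ to depend on $W$.

\begin{lemma}
\label{lem:spike}
Let $g_j=h_j\wedge\kappa\sqrt c$ and $\ell_j^\kappa=\lambda_j((I+G)W)$.  Let
$r$ be the number of $h_j$ that exceed $\kappa\sqrt c$.
\begin{itemize}
\item[(i)] For each fixed $j$,
$\ell_j^\kappa=\psi(g_j\vee\sqrt c)+o(\sqrt c)$.
\item[(ii)] We have $\ell_j\ge\ell_j^\kappa$ for all $j$, and
$\sum_{j>r}(\ell_j-\ell_j^\kappa)\le r\sqrt c/\kappa+o(\sqrt c)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\theta>1$ and let $z=\psi(\theta\sqrt c)$.  Then
$(z-1)/\sqrt c\to y=\gamma+\theta+1/\theta>\gamma+2$.  So for large $p$ the
matrix $A=\sqrt c\,W(zI-W)^{-1}$ is positive semi-definite and bounded.  By
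\eqref{eq:semi}, $\int(1+\gamma x)(y-x)^{-1}\nu(dx)=1/\theta$, and therefore
$\|PAP-P/\theta\|\to0$.  Since $G$ is tame,
\[
\lambda_j(GA)=\lambda_j(PGP\,A)+o(\sqrt c)=\lambda_j(G\,PAP)+o(\sqrt c)
=g_j/\theta+o(\sqrt c).
\]
The matrix $W^{1/2}(I+G)W^{1/2}-zI$ is congruent to
$A^{1/2}GA^{1/2}-\sqrt c\,I$.  Thus $\ell_j^\kappa>z$ if and only if
$\lambda_j(GA)>\sqrt c$.  As $\theta>1$ is arbitrary, (i) follows once we know
that $\ell_j^\kappa\ge\psi(\sqrt c)-o(\sqrt c)$.  For this, fix a small
$\eta>0$, and let $i$ be a fixed bound on the number of eigenvalues of $G$
below $-\eta\sqrt c$.  Then
$\ell_j^\kappa\ge(1-\eta\sqrt c)\lambda_{i+j}(W)$, and
Lemma~\ref{lem:good}(i) applies.

The first claim of (ii) is monotonicity.  For the second, let the columns of
$V\in\RR^{p\times r}$ be orthonormal eigenvectors for $h_1,\dots,h_r$.  Here
$r$ is bounded, and $GV=\kappa\sqrt c\,V$ implies $\|V-PV\|\to0$.
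Lemma~\ref{lem:good}(ii) gives
\[
V\T WV=I+o(\sqrt c),\qquad V\T W^2V=(1+c)I+o(\sqrt c),\qquad PWV=V+o(1).
\]
The last relation and tameness give $V\T WGWV=\kappa\sqrt c\,I+o(\sqrt c)$.
The compression of $W^{1/2}(I+G)W^{1/2}$ to the range of $W^{1/2}V$ therefore
has trace
\[
\tr\{(V\T WV)^{-1}V\T W(I+G)WV\}=r(1+c+\kappa\sqrt c)+o(\sqrt c).
\]
Its compression to the orthogonal complement equals that of
$W^{1/2}(I+H)W^{1/2}$, and so has trace at least $\sum_{j>r}\ell_j$.  Hence
\[
\sum_{j>r}(\ell_j-\ell_j^\kappa)\le
\sum_{j\le r}\ell_j^\kappa-r(1+c+\kappa\sqrt c)+o(\sqrt c).
\]
By (i), the right side is $r\sqrt c/\kappa+o(\sqrt c)$.
\end{proof}

We can now combine the bulk with the largest eigenvalues.  Let
$t(D)=\sum_j(h_j\wedge\sqrt c)$.

\begin{lemma}
\label{lem:expand}
If $h_{m+1}=O(\sqrt c)$, then
\[
\cS(D)=\tr f(W)-2(m+a)c+\cP(D')+(a-1)\,t(D')^2/p+o(c),
\]
and the same holds with $\cS^*$ and $\cP^*$.  If $h_{m+1}/\sqrt c\to\infty$,
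then $\{\cS(D)-\tr f(W)\}/c\to\infty$.
\end{lemma}

\begin{proof}
In the first case, take $\kappa$ so large that $h_{m+1}$ and $h_{m+1}'$ are
below $\kappa\sqrt c$.  Then $r\le m$.  By Lemma~\ref{lem:spike}, $\ell_m>a$
for large $p$, so $\cS(D)=\sum_{j>m}f(\ell_j)$.  For $j>m$ the numbers
$\ell_j$ and $\ell_j^\kappa$ lie between $(1+h_p)\lambda_p(W)$ and
$1+O(\sqrt c)$.  On this interval $f'=O(\sqrt c)$, with a constant independent
of $\kappa$.  Thus Lemma~\ref{lem:spike}(ii) gives
\[
\cS(D)=\tr f(W)+Y(G)-\sum_{j\le m}f(\ell_j^\kappa)+O(c/\kappa)+o(c).
\]
Direct calculation shows that, in both cases (Q) and (L),
\[
f(\psi(h))=\varphi(h)+\varphi(c/h)+2c .
\]
Apply this with Lemma~\ref{lem:spike}(i), in which $g_j$ may be replaced by
$g_j'=h_j'\wedge\kappa\sqrt c$.  We obtain
\begin{align*}
\tr\varphi(G')-\sum_{j\le m}f(\ell_j^\kappa)
&=\cP^*(D')-\sum_{j\le m}\varphi\bigl(c/(g_j'\vee\sqrt c)\bigr)-2mc+o(c)\\
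&=\cP(D')-2mc+O(c/\kappa^2)+o(c).
\end{align*}
Now use Lemma~\ref{lem:bulk}, note that $\tr G'=t(D')+O(\sqrt c)$ for fixed
$\kappa$, and then let $\kappa\to\infty$.  This proves the claim for $\cS$.

For $\cS^*$ we need
$\sqrt c/\hat h_j-\sqrt c/(h_j\vee\sqrt c)\to0$ for $j\le m$.  If $j\le r$,
both terms are at most $1/\kappa+o(1)$.  If $j>r$, then
$|\ell_j-\psi(h_j\vee\sqrt c)|\le m\sqrt c/\kappa+o(\sqrt c)$, and
$\sqrt c/\hat h_j$ is a fixed uniformly continuous function of
$(\ell_j-1-c)/\sqrt c$.  Again let $\kappa\to\infty$.

In the second case, first take $\kappa=1$.  Then $f\le C_1c$ on the spectrum
of $(I+G)W$ for some constant $C_1$, and $Y(G)=O(c)$.  Applying
\eqref{eq:rank} to $f\wedge C_1c$ gives
$\sum_j\{f(\ell_j)\wedge C_1c\}\ge\tr f(W)-O(c)$.  Hence
\[
\cS(D)\ge f(\ell_{m+1})+\tr f(W)-O(c).
\]
By Lemma~\ref{lem:spike}, $\ell_{m+1}\ge\psi(\kappa\sqrt c)-o(\sqrt c)$ for
every $\kappa$.  So $f(\ell_{m+1})/c\to\infty$.
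\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We treat $T$.  The argument for $T^*$ is identical, since $\cS^*\ge\cS$ and
$\cP^*\ge\cP$.  It suffices to show that any sequence of matrices $\Sigma$,
with $p\to\infty$, has a subsequence along which the difference in the theorem
tends to zero.  We may assume that $\delta(\Sigma)/c$ converges to some
$\delta_\infty\in[-2m,\infty]$.  Note that
\begin{equation}
\label{eq:Plower}
\cP(D)\ge\max\{cR(D\Sigma),\varphi(h_{m+1})\}-2mc .
\end{equation}
If $\inf_DR(D\Sigma)\to\infty$, then $\delta_\infty=\infty$, and the rejection
probability tends to one by Lemmas~\ref{lem:clt} and~\ref{lem:local}.
Otherwise we may assume that $R(\Sigma)=O(1)$, because rescaling the variables
changes neither $\delta$ nor the distribution of $T$.  Pass to the subsequence
described after Lemma~\ref{lem:good}, and fix a realization as described
there.  By Lemma~\ref{lem:clt}, it remains to prove that
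\[
\omega:=\{T-\tr f(W)\}/c+2(m+a)\longrightarrow\delta_\infty .
\]

Choose $D$ with $\cS(D)\le T+c/p$.  Along any subsequence on which $\omega$ is
bounded above, Lemma~\ref{lem:local} gives $R(D\Sigma)=O(1)$.  The second part
of Lemma~\ref{lem:expand} then gives $h_{m+1}=O(\sqrt c)$, and the first part
gives $c\,\omega\ge\cP(D')-o(c)\ge\delta-o(c)$.  Thus
$\liminf\omega\ge\delta_\infty$.

For the reverse inequality, let $\delta_\infty<\infty$ and choose $D_0$ with
$\cP(D_0)\le\delta+c/p$.  By \eqref{eq:Plower}, $R(D_0\Sigma)=O(1)$, and the
corresponding $h_{m+1}$ is $O(\sqrt c)$.  In case (Q), replace $D_0$ for a
moment by $(1+s)D_0$, where $s=-t(D_0)/p=O(\sqrt{c/p})$.  Each $h_j$ becomes
$h_j+s+sh_j$.  The terms of $\cP$ with $j\le m$ change by $o(c)$, and the sum
of the others changes by
\[
2s\,t(D_0)+ps^2+o(c)=-t(D_0)^2/p+o(c).
\]
As $D_0$ is nearly optimal, $t(D_0)^2/p=o(c)$.  In case (L) no such bound is
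needed, because $a=1$.  By Lemma~\ref{lem:bulk} we may apply
Lemma~\ref{lem:expand} to $D=D_0e^{-\Xi}$, for which $D'=D_0$.  This gives
$\limsup\omega\le\delta_\infty$, and proves \eqref{eq:aim} and the theorem.
\end{proof}

\section{Optimal power}
\label{sec:opt}

In this section we are in case (Q).  We first compute the distances $d_k$ when
no single variable carries a noticeable part of the dependence.

\begin{lemma}
\label{lem:spread}
Let $\Sigma=I+A$ with $\|A\|_F=O(\sqrt c)$, $\max_i|Ae_i|=o(\sqrt c)$ and
$\|\diag(A)\|_F=o(\sqrt c)$.  Then, for fixed $k$,
\[
d_k(\Sigma)=r_k(A)+o(c),\qquad\text{where}\quad
r_k(A)=\|A\|_F^2-\sum_{j\le k}\lambda_j(A)_+^2 .
\]
\end{lemma}

\begin{proof}
The function $r_k$ is the squared Frobenius distance to the set of positive
semi-definite matrices of rank at most $k$.  So it does not increase on
passing to a principal submatrix.  By \eqref{eq:dk},
$d_k(\Sigma)=\inf_Dr_k(D^{1/2}\Sigma D^{1/2}-I)$, and $D=I$ gives the upper
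bound.

Any $D$ that does at least as well has $R(D\Sigma)=O(1)$.  Fix $0<\eta<1$, and
delete the rows and columns with $|\log D_{ii}|>\eta\sqrt c$.  By
Lemma~\ref{lem:count} there are boundedly many, so the deleted part of $A$ has
Frobenius norm $o(\sqrt c)$.  Let $A^\circ$ and $U$ be what remains of $A$ and
$D-I$.  What remains of $D^{1/2}\Sigma D^{1/2}-I$ is within $O(\eta c)$ of
$A^\circ+U$ in Frobenius norm.  We have $\|U\|_F=O(\sqrt c)$, and hence
$\tr(A^\circ U)=o(c)$.  Since also $\|U\|=O(\eta\sqrt c)$, it follows that
$r_k(A^\circ+U)\ge r_k(A)-O(\eta c)-o(c)$.  Let $\eta\to0$.
\end{proof}

The bound in Theorem~\ref{thm:opt}(ii) uses a random sign prior and a second
moment, as is customary in minimax testing \citep[compare][]{caima}.  The
identification of the likelihood ratio from its second moment follows an idea
of \citet{janson}.  For part (iii) we use a result of \citet{omh}.  It states
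that if $c$ has a positive limit and $0<s<1$, then the laws of the sample
eigenvalues under $I$ and under $I+s\sqrt c\,vv\T$, with $|v|=1$, are mutually
contiguous.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
On $\mathcal A(\tau,\theta)$ we have
$\delta^*\ge\{2\tau-m(1-\theta^2)_+\}c$.  So (i) follows from
Theorem~\ref{thm:main}.  We prove (ii) and (iii) in four steps.

\emph{(a) The alternatives.}  Let $v_1,\dots,v_m$ be orthonormal vectors with
entries of modulus at most $p^{-1/3}$.  For fixed $s\ge0$ put
\[
\Sigma_s=I+\sqrt c\,\Bigl\{(\theta\vee1)\sum_{j<m}v_jv_j\T+s\,v_mv_m\T\Bigr\}
\in F_{p,m},
\]
with $\Sigma_s=I$ if $m=0$.  Let $H$ be symmetric with zero diagonal and
independent uniform entries $\pm\beta$ above the diagonal, where
$\beta^2p(p-1)=2\tau'c$ and $\tau\le\tau'\le\tau+1$.  Condition on the event
$\|H\|\le3\beta\sqrt p$, whose probability tends to one.  Then
$\|H\|=O(n^{-1/2})$, and
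\[
\Sigma_{s,H}=\Sigma_s^{1/2}(I+H)\Sigma_s^{1/2}
\]
differs from $\Sigma_s+H$ by $o(1)$ in Frobenius norm.  Fix $s\ge\theta$.
Lemma~\ref{lem:spread} gives
$d_k(\Sigma_{s,H})\ge\{2\tau'+(m-k)\theta^2\}c-o(1)$ for $k\le m$, uniformly
in $H$, $\tau'$ and the $v_j$.  Letting $\tau'\to\tau$ slowly enough, we
ensure that all $\Sigma_{s,H}$ lie in $\mathcal A(\tau,\theta)$.

\emph{(b) The likelihood ratio.}  Let $\PP_s$ be the law of $S$ under
$\Sigma_s$, let $\mathbb Q$ be the mixture over $H$ of its laws under
$\Sigma_{s,H}$, and let $\Lambda=d\mathbb Q/d\PP_s$.  With $H'$ an independent
copy of $H$, a Gaussian integral gives
\[
\EE_s\Lambda^2=\EE\det(I-HH')^{-n/2}
=\EE\exp\Bigl\{\frac n2\tr(HH')+\frac n4\tr(HH'HH')+O(p/n^2)\Bigr\}.
\]
The second term in the exponent is bounded.  It also tends to zero in
probability.  Indeed, before conditioning on the norms and given $H'$, the
quadratic form $\tr(HH'HH')$ in the signs of $H$ has mean $\beta^2\|H'\|_F^2$
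and variance $O(\beta^4\|H'\|_F^4)$.  Before conditioning, the first term is
$n\beta^2$ times a sum of $p(p-1)/2$ independent signs.  It converges to
$N(0,2\tau^2)$ and has bounded exponential moments.  Hence
$\EE_s\Lambda^2\to e^{\tau^2}$.

Let $\zeta_s=\{\tr f(\Sigma_s^{-1}S)-\mu_0\}/\sigma$.  By \eqref{eq:conc} and
\eqref{eq:mom}, non-random matrices $G$ with $\|G\|_F=O(1)$ satisfy
\begin{equation}
\label{eq:fixedG}
Y(G)=\|G\|_F^2+(\tr G)^2/n+o_P(1).
\end{equation}
So $\zeta_s$ converges to $N(0,1)$ under $\PP_s$ and to $N(\tau,1)$ under
$\mathbb Q$.  For bounded continuous $g$ and standard normal $\zeta$,
\[
\EE_s\{\Lambda-g(\zeta_s)\}^2
=\EE_s\Lambda^2-2\EE_{\mathbb Q}\,g(\zeta_s)+\EE_s\,g(\zeta_s)^2
\longrightarrow\EE\{e^{\tau\zeta-\tau^2/2}-g(\zeta)\}^2 .
\]
The limit can be made arbitrarily small.  Therefore
$\Lambda-e^{\tau\zeta_s-\tau^2/2}\to0$ in $\PP_s$-probability.

\emph{(c) Proof of (ii).}  Let $\phi_0=1\{\zeta_s>z_\alpha\}$ and
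$\lambda=e^{\tau z_\alpha-\tau^2/2}$.  Then $\EE_s\phi_0\to\alpha$ and
$\EE_{\mathbb Q}\phi_0\to\Phi(\tau-z_\alpha)$.  The sign of $\Lambda-\lambda$
agrees with that of $\zeta_s-z_\alpha$ with $\PP_s$-probability tending to
one, and $\EE_s\Lambda^2$ is bounded.  Thus
\begin{align*}
\EE_{\mathbb Q}(\phi_0-\phi)
&=\lambda\,\EE_s(\phi_0-\phi)+\EE_s\{(\phi_0-\phi)(\Lambda-\lambda)\}\\
&\ge\EE_s\{|\phi_0-\phi|\,|\Lambda-\lambda|\}-o(1).
\end{align*}
This proves (ii).  It also shows that if the minimum power of $\phi$ tends to
$\Phi(\tau-z_\alpha)$ along a subsequence, then $\phi-\phi_0\to0$ in
$\PP_s$-probability along that subsequence.

\emph{(d) Proof of (iii).}  Suppose that there is such a subsequence, and take
$\theta<s<s'<1$.  The statistic $\zeta_0$ does not involve $v_m$.  By
\eqref{eq:fixedG}, $\zeta_0=\zeta_s+s^2/2+o_P(1)$ under $\PP_s$, and likewise
for $s'$.  By (c),
\begin{equation}
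\label{eq:forced}
\phi-1\{\zeta_0>z_\alpha+s^2/2\}\longrightarrow0
\end{equation}
in $\PP_s$-probability.  This holds for every sequence of choices of $v_m$,
and so it holds uniformly in $v_m$.

Now draw $v_m$ uniformly from the unit sphere orthogonal to
$v_1,\dots,v_{m-1}$.  Its entries obey the required bound with probability
tending to one.  So \eqref{eq:forced} holds under the resulting mixture
$\bar\PP_s$.  The density of $\bar\PP_s$ with respect to $\PP_0$ involves only
the compression of $S$ to that orthogonal complement.  By invariance, it is
the likelihood ratio of the eigenvalues of this compression.  The result of
\citet{omh} shows that $\bar\PP_s$, $\PP_0$ and $\bar\PP_{s'}$ are mutually
contiguous.  Hence \eqref{eq:forced} holds under $\bar\PP_{s'}$ as well.  The
rejection probability under $\bar\PP_{s'}$ then tends to
$\Phi\{(s'^2-s^2)/2-z_\alpha\}>\alpha$.  This is impossible, because
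$\bar\PP_{s'}$ is a mixture of null distributions.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Theorem~\ref{thm:main} extends the limit theory of \citet{schott} to factor
analysis with any fixed number of factors.  It gives the entire asymptotic
power function, both for the quadratic statistic and for the likelihood ratio
statistic.  Our statistics are not sums over small marginals, as \citet{dx}
suggested, and the proof uses neither their finiteness theorem nor that of
\citet{draisma}.  A different kind of finiteness does the work.  By
Lemmas~\ref{lem:local} and~\ref{lem:count}, any two good fits nearly agree on
the error variances of all but boundedly many variables.

Several questions remain.  We have not found the exact maximin power for
$\theta<1$; Theorem~\ref{thm:opt} only brackets it.  The statistics are global
minima of non-convex functions, and we make no claim about algorithms for
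computing them.  Normality, a fixed $m$ and a bounded ratio $p/n$ are used
throughout.

The last example shows that every value of $k$ is needed in \eqref{eq:delta},
and that the shift is not a function of the eigenvalues of $\Sigma$.

\begin{example}
In case (Q), let $\Sigma=I+\sqrt c\sum_{j\le m}\theta_jv_jv_j\T$, with fixed
$\theta_1\ge\dots\ge\theta_m\ge0$ and orthonormal $v_j$.  If the entries of
the $v_j$ tend to zero uniformly, then Lemma~\ref{lem:spread} gives
$d_k=c\sum_{j>k}\theta_j^2+o(c)$.  Up to $o(c)$, the minimum in
\eqref{eq:delta} is attained when $k$ is the number of $\theta_j>1$, and
\[
\frac{T^*-\mu}{\sigma}\longrightarrow
N\Bigl(-\frac12\sum_{j\le m}(1-\theta_j^2)_+,\;1\Bigr).
\]
If instead $v_j=e_j$, then $\Sigma$ has the same eigenvalues but is diagonal.
All $d_k$ vanish, and the limit is $N(-m/2,1)$ however large the $\theta_j$
are.
\end{example}

\end{document}
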